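# Tight Bounds for Online Semidefinite Covering with Box Constraints, With and Without Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Grigorescu, Lin, Silwal, Song, and Zhou (2022) study online covering semidefinite programs (SDPs) with variables in $[0,1]$. They state an $O(\log(s/\lambda))$ robustness bound, where $s$ is a sparsity parameter and $\lambda$ measures distrust in the advice, and they ask for lower bounds on the consistency–robustness trade-off.

We show that, under their definition of $s$, the stated bound is false. The optimal competitive ratio is exactly $s$ when the number $n$ of variables is unrestricted, and it is $\Theta(\min\{s,\log n\})$ in general. For every $s>1$ and unrestricted $n$, we then determine the exact consistency–robustness trade-off of algorithms that know $s$. We do so both for advice that is promised to be feasible and for arbitrary advice. All our lower bounds use diagonal matrices and apply to randomized algorithms.

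The linear dependence on $s$ is not caused by an integrality gap. For integer $s$, we prove a lower bound of $s-4\sqrt s$ on unit-cost instances in which every feasible region is the integer hull of a set cover instance of frequency at most $s$. The usual relaxations of the same instances admit ratio $O(\log s)$. The proof rests on a covering inequality for arbitrary down-closed set families.

## 1 Introduction

An online covering algorithm receives constraints over time and must satisfy them by increasing its variables. For linear programs (LPs) with $n$ variables, the best competitive ratio is $\Theta(\log n)$. Sparsity helps: for fractional set cover with at most $s$ sets per element, the ratio drops to $O(\log s)$ [BN09].

Elad, Kale, and Naor [EKN16] introduced a semidefinite version of the problem. In the presence of box constraints, they stated a ratio logarithmic in a sparsity measure. Grigorescu, Lin, Silwal, Song, and Zhou [GLS+22] added machine-learned advice, and stated an $O(1/(1-\lambda))$-consistent and $O(\log(s/\lambda))$-robust guarantee (their Theorems 1.6 and 3.2). In this paper, we determine which guarantees are possible in terms of this parameter.

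**Preliminaries.** A cost vector $c\in\mathbb R_{>0}^n$ and symmetric positive semidefinite matrices $A_1,\dots,A_n$ are known offline. Matrices $0\preceq B^{(1)}\preceq B^{(2)}\preceq\cdots$ arrive one per round. In round $i$, the algorithm must increase $x$ so that it lies in

$$K_i=\Big\{x\in[0,1]^n:\ \sum_j x_jA_j\succeq B^{(i)}\Big\}.$$

We assume that each $K_i$ is nonempty. These sets are convex, nested, and closed upward within the box. The input may stop after any round, and $\mathsf{OPT}$ is the minimum of $c^Tx$ over the last $K_i$.

Write $A\otimes V=\operatorname{trace}(A^TV)$, and let $\mathbf 1_T$ be the indicator vector of $T\subseteq[n]$.

**Definition 1.1** ([GLS+22, Theorem 3.2]). The *sparsity* of an instance is

$$\max_{i,T}\ \inf_{V}\ \frac{\sum_{j\notin T}A_j\otimes V}{\big(B^{(i)}-\sum_{j\in T}A_j\big)\otimes V},\tag{1}$$

where $V\succeq0$ ranges over the matrices that make the denominator positive. The maximum is over the pairs for which such a $V$ exists, namely those with $\mathbf 1_T\notin K_i$. An instance is *$s$-sparse* if its sparsity is at most $s$.

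Algorithms are given the bound $s$. In the learning-augmented problem, they also receive advice $x'\in[0,1]^n$ in advance, of cost $\mathsf{ADV}=c^Tx'$.

**Definition 1.2.** An algorithm is *$C$-consistent* if $c^Tx\le C\cdot\mathsf{ADV}$ whenever $x'$ is feasible. It is *$R$-robust* if $c^Tx\le R\cdot\mathsf{OPT}$ for all permitted advice. In the *feasible-advice model*, $x'$ is promised to lie in every $K_i$. In the *arbitrary-advice model*, there is no promise.

The two models correspond to the informal and the formal theorems of [GLS+22].

Randomized algorithms are measured by their expected cost against an oblivious adversary. Replacing each output by its expectation preserves feasibility, monotonicity, and expected cost. It therefore suffices to prove lower bounds for deterministic algorithms.

### 1.1 Our Contributions

**The competitive ratio.** We first settle the problem without advice.

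**Theorem 1.3** (Informal). *For every real $s>1$, the optimal competitive ratio on $s$-sparse instances is exactly $s$. If the number of variables is fixed to be $n$, it is $\Theta(\min\{s,\log n\})$.*

The formal version is Theorem 2.3. The all-ones advice is always feasible and carries no information, so no algorithm is $R$-robust for $R<s$. Hence Theorems 1.6 and 3.2 of [GLS+22] fail for every fixed $\lambda>0$. Our examples do not contradict the other theorems of that paper. In particular, its sparsity parameter for LPs takes a maximum over rows and is large on our instances.

Table 1 of [GLS+22] credits an $O(\log s)$ ratio, for the same parameter, to [EKN16]. That bound also fails under Definition 1.1. We rely on [GLS+22] for the statement that the two papers use the same definition.

**Adding advice.** The conclusion of [GLS+22] asks for trade-off lower bounds like those known for ski rental. For SDPs with box constraints, we find the entire trade-off.

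**Theorem 1.4** (Informal). *Let $R\ge s>1$. On $s$-sparse instances with unrestricted $n$, the best consistency of an $R$-robust algorithm is*

$$R\Big(1-\big(1-\tfrac sR\big)^{1/s}\Big)\qquad\text{and}\qquad s-(s-1)(R-s)\ln\Big(1+\frac1{R-s}\Big)$$

*in the feasible-advice and arbitrary-advice models, respectively. At $R=s$, both values are $s$.*

The formal version is Theorem 2.4. In terms of a confidence parameter $\lambda\in(0,1]$, the first curve is

$$R(\lambda)=\frac{s}{1-(1-\lambda)^s},\qquad C(\lambda)=\lambda R(\lambda).$$

In both models, consistency $1+\varepsilon$ requires robustness $(1+o(1))\frac{s-1}{2\varepsilon}$ as $\varepsilon\to0$ with $s$ fixed.

**Integral instances.** The example behind Theorem 1.3 is short, but its optimum is highly fractional. One might hope that the logarithmic bound survives against the best integral solution. Our technically hardest result shows that even the leading constant stays the same.

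**Theorem 1.5** (Informal). *For every integer $s\ge2$ and unrestricted $n$, the competitive ratio is at least $s-4\sqrt s$ on $s$-sparse instances with unit costs whose feasible regions are all integral polytopes.*

The formal version is Theorem 3.1. Table 1 summarizes the bounds.

| Paper | Problem | Guarantee |
|---|---|---|
| [BN09] | set cover relaxation, frequency $s$ | $O(\log s)$-competitive |
| [GLS+22] | $s$-sparse SDP with advice | $O(\log(s/\lambda))$-robust (refuted here) |
| **This work** | $s$-sparse SDP | ratio exactly $s$ |
| **This work** | $s$-sparse SDP with advice | exact trade-off in both models |
| **This work** | set cover integer hull, frequency $s$ | ratio in $[s-4\sqrt s,\ s]$ |

*Table 1: Bounds with box constraints and an unrestricted number of variables.*

### 1.2 Overview of Our Techniques

**What sparsity controls.** Expression (1) says that every infeasible *vertex* of the box violates a sparse inequality. This suffices for an $s$-competitive algorithm that moves between vertices. It does not restrict constraints that cut off only fractional points. We use such constraints to push the algorithm to a vertex while the optimum stays fractional.

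**Buying the advice gradually.** With advice, our algorithm mixes its vertex with $x'$. The weight on $x'$ is a function $g$ of a running lower bound on $\mathsf{OPT}$. Conversely, our hard instances extract such a function from any algorithm. Both directions lead to the same optimization problem over $g$.

**Hiding an integral optimum.** For Theorem 1.5, the probability that a variable belongs to a hidden solution follows a random walk. We arrange these walks so that each hitting set defines a down-closed family on $[M]$, no $s$ members of which cover $[M]$. Let $L$ be the length of the longest prefix of a random ordering that lies in the family. The ratio is then essentially at least $w=\mathbb E[M/L]$. By analyzing Next Fit on random items, we prove that $w+4\sqrt w+1$ members always suffice to cover $[M]$. Hence $w\ge s-4\sqrt s$.

### 1.3 Additional Background and Related Work

**Online covering.** Our basic algorithm follows the primal-dual scheme of Bar-Yehuda and Even [BE81]; see also [KY13]. The halving adversary is standard [AAA+09, BN09]. The $O(\log n)$ upper bound is a routine use of entropic regularization [BCN14], included for completeness.

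**Trade-offs with advice.** The optimal trade-off for ski rental is known [PSK18, BMS20, WZ20], and has been transferred to online vertex cover [LRL26]. Our feasible-advice curve tends to the ski rental curve as $s\to\infty$, after dividing $R$ by $s$. An appendix of [GLS+22] gives a switching algorithm, due to Levin, that combines advice with a given online algorithm at a constant-factor loss. Switching is studied further in [GLS24].

**Lower bounds for set cover.** The closest predecessor of Theorem 1.5 is the tight lower bound of $2$ for online vertex cover under edge arrivals. It was proved by Tang and Zhang [TZ26] using the blueprints of Assadi, Jiang, and Xiang [AJX26], and it settles the case $s=2$. Our use of a gradually revealed random string and of random walks is inspired by this line of work.

Doron-Arad and Naor [DN26] and Levin [Lev26] prove lower bounds for randomized algorithms that maintain one growing integral cover. Like [DN26], we release constraints that all surviving candidate solutions satisfy. Our algorithms are less restricted, since only their marginals must grow. Indeed, the $\Omega(\sqrt n)$ bound of [DN26] for $n$ sets cannot hold in our model, by Theorem 1.3.

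### 1.4 Organization

Section 2 proves Theorems 1.3 and 1.4. Section 3 proves the covering inequality and Theorem 1.5. Section 4 lists open questions.

## 2 Tight Bounds for Covering SDPs with Box Constraints

We begin with the one consequence of sparsity that our algorithms use.

**Lemma 2.1.** *If the instance is $s$-sparse and $\mathbf 1_T\notin K_i$, there is a probability vector $a$ supported outside $T$ such that $a^Tw\ge1/s$ for all $w\in K_i$.*

*Proof.* Take $V$ for which the fraction in (1) is at most $s+\delta$. Every $w\in K_i$ has $w\le\mathbf 1$, so

$$\sum_{j\notin T}w_j\,A_j\otimes V\ \ge\ \Big(B^{(i)}-\sum_{j\in T}A_j\Big)\otimes V\ >\ 0 .$$

Normalizing $(A_j\otimes V)_{j\notin T}$ gives a probability vector with $a^Tw\ge1/(s+\delta)$. Take a limit point as $\delta\to0$. ∎

The algorithm keeps a vector $u\in[0,1]^n$ of progress values, the set $T=\{j:u_j=1\}$, and a clock $\tau$. Initially $u=0$ and $\tau=0$.

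> **Algorithm 1: Round $i$ without advice**
>
> 1. While $\mathbf 1_T\notin K_i$:
>    - Take $a$ from Lemma 2.1.
>    - Increase $\tau$ at rate $1$ and each $u_j$ at rate $sa_j/c_j$, until $T$ grows.
> 2. Output $x=\mathbf 1_T$.

The loop runs at most $n$ times over the whole input. For $w\in K_i$, the sum $\sum_jc_jw_ju_j$ grows at rate $s\,a^Tw\ge1$ throughout rounds $1,\dots,i$. Thus, at the end of round $i$,

$$c^Tu=s\tau\qquad\text{and}\qquad \tau\le\sum_jc_jw_ju_j\le c^Tw\quad\text{for all }w\in K_i.\tag{2}$$

**Diagonal instances.** For the lower bounds, we fix in advance a finite list of *rows* $a_k^Tx\ge b_k$ with $a_k\ge0$ and $b_k\ge0$. The matrix $A_j$ is diagonal, with $k$-th entry $a_{kj}$. The $k$-th diagonal entry of $B^{(i)}$ is $b_k$ if row $k$ has been *released*, and $0$ otherwise. Each of our adversaries has finitely many possible moves, and we list every row that it might release. A matrix $V$ with a single nonzero diagonal entry selects one row in (1).

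Let $\ell(y)$ be a minimum of finitely many nonnegative linear forms in some variables $y$. Let $Z$ be a block of $2^h$ other variables, and write $z(S)$ for the sum of the variables in $S\subseteq Z$. The procedure $\mathrm{Halve}(\ell,Z)$ starts with $S=Z$ and repeats the following steps $h$ times.

1. Release the rows expressing $\ell(y)+z(S)\ge1$.
2. After the algorithm responds, split $S$ into two equal parts and keep a part with the smaller sum.

**Lemma 2.2.** *When $\mathrm{Halve}(\ell,Z)$ ends, the algorithm's solution satisfies $z(Z)\ge\frac h2(1-\ell(y))$. All rows released by the procedure can be satisfied by setting one variable of $Z$ to $1$.*

*Proof.* Each discarded part has sum at least $(1-\ell(y))/2$ when it is discarded. This remains true afterwards, because $y$ and $z$ only increase. The $h$ discarded parts are disjoint. The variable that is never discarded occurs in every released row. ∎

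**Theorem 2.3.** *Let $s>1$ and $n\ge3$, and put $h=\lfloor\log_2(n-1)\rfloor$. On $s$-sparse instances with $n$ variables:*

1. *Algorithm 1 is $s$-competitive.*
2. *There is an $O(\log n)$-competitive algorithm.*
3. *No algorithm has ratio below $(1/s+2/h)^{-1}$, even on diagonal instances.*

*Proof.* **The bound $s$.** By (2), we have $c^T\mathbf 1_T\le s\tau\le s\cdot\mathsf{OPT}$.

**The bound $O(\log n)$.** First suppose that a number $\alpha\ge\mathsf{OPT}$ with $\alpha>0$ is known. Put $\delta_j=\alpha/(nc_j)$ and $x^0=0$. Let $x^i$ minimize

$$\sum_jc_j\Big[(x_j+\delta_j)\ln\frac{x_j+\delta_j}{x_j^{i-1}+\delta_j}-x_j\Big]$$

over $K_i$. The $j$-th term is strictly decreasing for $x_j<x^{i-1}_j$, and $K_i$ is closed upward, so $x^i\ge x^{i-1}$.

Let $\rho^i_j$ be the value of the logarithm at $x^i$, and let $x^*$ be the final optimum. The inequality $p-q\le p\ln(p/q)$ and first-order optimality give

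$$c^T(x^i-x^{i-1})\le\sum_jc_j(x^i_j+\delta_j)\rho^i_j\le\sum_jc_j(x^*_j+\delta_j)\rho^i_j .$$

Summing over $i$, the final cost $P$ satisfies $P\le2\alpha\ln(1+nP/\alpha)$. Hence $P=O(\alpha\log n)$.

In general, output $0$ while the current optimum is $0$. Afterwards, let $\alpha$ be the least power of two that is at least the current optimum. Restart whenever $\alpha$ changes, and output the coordinatewise maximum of all runs. The cost bounds form a geometric series.

**The lower bound.** Take a variable $y$ of cost $1$ and a block $Z$ of $2^h$ variables of cost $2/h$ each. Any remaining variables have zero matrices. Release $sy\ge1$, and then run $\mathrm{Halve}(y,Z)$.

If $T$ contains $y$, then $\mathbf 1_T$ satisfies every released row. Otherwise, the row $sy\ge1$ gives the value $s$ in (1). The instance is therefore $s$-sparse. By Lemma 2.2, the algorithm pays at least $y+(1-y)=1$, while $\mathsf{OPT}\le1/s+2/h$. ∎

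**Where the earlier argument fails.** The proof of [GLS+22, Theorem 3.2] needs a single matrix $V$ that is violated by the current point and also minimizes (1). Such a matrix need not exist.

In our example, let $s>2$ and consider the point $y=2/s$, $z=0$ after the first two rows are released. Here $T=\emptyset$. A violated $V$ must put more weight on the second row than on the first. Its value in (1) then exceeds $2^{h-1}$, although the minimum is at most $s$.

### 2.1 Adding Advice

If $\mathsf{ADV}=0$, we run Algorithm 1, which pays nothing while the advice is feasible. Otherwise, we scale the costs so that $\mathsf{ADV}=1$. A *schedule* is a nondecreasing function $g:[0,1]\to[0,1]$. The algorithm starts from $x=0$.

> **Algorithm 2: Round $i$ with schedule $g$**
>
> 1. Update $u$, $T$, and $\tau$ as in step 1 of Algorithm 1.
> 2. Set $\theta=g(\tau)$ if $x'\in K_i$, and $\theta=0$ otherwise.
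> 3. Replace $x$ by the coordinatewise maximum of $x$ and $(1-\theta)\mathbf 1_T+\theta x'$.

By (2), we have $\tau\le1$ while $x'$ is feasible, so step 2 is well defined. The output is feasible because $K_i$ is convex and closed upward.

**Theorem 2.4.** *Let $R\ge s>1$ and $r=R-s$. A $C$-consistent and $R$-robust algorithm for all $s$-sparse instances exists if and only if*

- *(a) $C\ge R\big(1-(r/R)^{1/s}\big)$, in the feasible-advice model;*
- *(b) $C\ge s-(s-1)\,r\ln(1+1/r)$, in the arbitrary-advice model.*

*Here $r\ln(1+1/r)$ is read as $0$ at $r=0$. The lower bounds hold on diagonal instances.*

*Proof.* For a schedule $g$, define

$$G_g(\tau)=s\tau+(1-\tau)g(\tau),\qquad F_g(\tau)=G_g(\tau)-(s-1)\int_0^\tau g .$$

Call $g$ *admissible* in model (a) if $F_g(\tau)\le R\tau$ for all $\tau$, and in model (b) if $G_g(\tau)\le R\tau$ for all $\tau$. The theorem follows from three claims.

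- (i) With an admissible schedule $g$, Algorithm 2 is $R$-robust and $F_g(1)$-consistent.
- (ii) If some algorithm is $R$-robust and $C$-consistent, then some admissible $g$ has $F_g(1)\le C$.
- (iii) The minimum of $F_g(1)=s-(s-1)\int_0^1g$ over admissible schedules is the stated value.

**Proof of (i).** Suppose first that the advice is still feasible. View $u$ as a function of the clock, with derivative $\dot u$. We claim that

$$x_j\le\int_0^\tau\big(1-g(\sigma)(1-x'_j)\big)\dot u_j(\sigma)\,d\sigma+(1-u_j)\,g(\tau)x'_j.\tag{3}$$

If $j\notin T$, then $x_j\le g(\tau)x'_j$. The factor in the integral is at least $x'_j$, so (3) holds. If $j$ entered $T$ at clock value $\sigma_j$, then $x_j\le1-g(\sigma_j)(1-x'_j)$. In this case $\dot u_j$ has total mass $1$ on $[0,\sigma_j]$, and (3) follows from the monotonicity of $g$.

Let $\beta(\sigma)=\sum_jc_jx'_j\dot u_j(\sigma)$, which is at least $1$ by Lemma 2.1. Multiplying (3) by $c_j$ and summing gives

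$$c^Tx\le s\int_0^\tau(1-g)+g(\tau)-\int_0^\tau\beta(\sigma)\big(g(\tau)-g(\sigma)\big)\,d\sigma\le F_g(\tau),$$

where the last step replaces $\beta$ by $1$.

*Consistency.* We have

$$F_g(1)-F_g(\tau)=\int_\tau^1\big(s-(s-1)g\big)-(1-\tau)g(\tau)\ge0,$$

since the integrand is at least $1$. Hence $c^Tx\le F_g(1)$.

*Robustness.* While the advice is feasible, $c^Tx\le F_g(\tau)\le R\tau\le R\cdot\mathsf{OPT}$ in both models.

Now suppose that the advice has become infeasible in model (b). Let $\tau_0$ and $u^0$ be the values after the last round in which it was feasible, or zero if there was no such round. Then $x\le\max\{\mathbf 1_T,\,g(\tau_0)x'\}$, and so

$$x_j\le u_j+(1-u_j^0)\,g(\tau_0)x'_j .$$

By (2),

$$c^Tx\le s\tau+(1-\tau_0)g(\tau_0)=G_g(\tau_0)+s(\tau-\tau_0)\le R\tau\le R\cdot\mathsf{OPT}.$$

**Proof of (ii).** Fix an integer $N\ge2$, and put $h=\lceil4RN^3\rceil$. There are variables $y_1,\dots,y_N$ of cost $s/N$ each. For each $t<N$, there are also blocks $Z_t$ and $Z'_t$, each consisting of $2^h$ variables of cost $N^{-2}$. The advice sets every $y_k$ to $1/s$ and all other variables to $0$. Thus $\mathsf{ADV}=1$.

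For $t=1,\dots,N-1$, *stage $t$* releases $sy_t\ge1$ and then runs

$$\mathrm{Halve}\Big(y_t+(s-1)\min_{k>t}y_k,\ Z_t\Big).$$

The advice satisfies all these rows. In model (b), the adversary may instead follow any stage $t$ by an *ending*, which runs $\mathrm{Halve}(y_p,Z'_p)$ for $p=1,\dots,t$ and then stops.

During stage $t$ and its ending, setting $y_1=\dots=y_t=1$ satisfies all released rows. An infeasible $T$ therefore omits some $y_p$ whose row $sy_p\ge1$ has been released. Hence the instance is $s$-sparse.

Setting $y_1=\dots=y_t=1/s$ and buying one variable from each block used shows that $\mathsf{OPT}\le(t+2)/N\le2$. The algorithm thus never pays more than $2R$. By Lemma 2.2 and the choice of $h$, every call of Halve ends with

$$\ell(y)\ge1-1/N.\tag{4}$$

Let $g_t=\min\{1,\ s\min_{k>t}y_k\}$, evaluated at the end of stage $t$. These numbers are nondecreasing in $t$. Define a schedule $g^N$ that equals $g_t$ on $(\frac{t-1}N,\frac tN]$, where $g_N=1$ and $g^N(0)=0$.

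From (4) and $sy_p\ge1$, we obtain $sy_p\ge s-(s-1)g_p-s/N$ after stage $p$. We also have $sy_k\ge g_t$ for all $k>t$ after stage $t$. The cost after stage $t$ is therefore at least

$$\frac1N\sum_{p\le t}\big(s-(s-1)g_p\big)+\Big(1-\frac tN\Big)g_t-\frac sN=F_{g^N}\Big(\frac tN\Big)-\frac sN .$$

If the ending follows, then (4) gives $y_p\ge1-1/N$ for all $p\le t$. The cost is then at least $G_{g^N}(t/N)-s/N$.

Compare these costs with $R(t+2)/N$, and compare the cost after stage $N-1$ with $C$. Uniformly in $\tau\in[0,1]$, we obtain

$$F_{g^N}(\tau)\le R\tau+O(1/N)\ \text{ in (a)},\qquad G_{g^N}(\tau)\le R\tau+O(1/N)\ \text{ in (b)},$$

and $F_{g^N}(1)\le C+O(1/N)$ in both models. Here we rounded $\tau$ up to a multiple of $1/N$, or down to $1-1/N$ on the last interval. This changes both functions by $O(1/N)$.

By Helly's selection theorem, a subsequence of the monotone functions $g^N$ converges pointwise to a schedule $g$. By bounded convergence, $g$ is admissible and $F_g(1)\le C$.

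**Proof of (iii).** The value $g(1)$ affects neither $F_g$ nor $G_g$, so we define schedules at $1$ by continuity.

In model (b), admissibility means that on $[0,1)$,

$$g(\tau)\le\min\Big\{1,\frac{r\tau}{1-\tau}\Big\}.$$

The right side is itself a schedule, and its integral is $r\ln(1+1/r)$.

In model (a), let $\lambda=1-(r/R)^{1/s}$ and

$$g^*(\tau)=\min\Big\{1,\ \frac rs\big((1-\tau)^{-s}-1\big)\Big\}.$$

The derivative of $F_{g^*}$ is $s(1-g^*)+(1-\tau)(g^*)'$. It equals $R$ for $\tau<\lambda$ and $0$ for $\tau>\lambda$. Thus $F_{g^*}(\tau)=R\min\{\tau,\lambda\}$, so $g^*$ is admissible and has value $R\lambda$.

Let $g$ be any admissible schedule, and put $\Delta(\tau)=\int_0^\tau(g-g^*)$. On $[0,\lambda)$, the inequality $F_g\le F_{g^*}$ reads $(1-\tau)\Delta'\le(s-1)\Delta$ almost everywhere. Hence $(1-\tau)^{s-1}\Delta$ is nonincreasing there, and $\Delta(\lambda)\le0$ by continuity. Beyond $\lambda$, we have $g\le1=g^*$. Therefore $\int_0^1g\le\int_0^1g^*$. ∎

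## 3 A Lower Bound for Integral Instances

We describe set cover in hitting set form. The variables are the vertices of a hypergraph, and a *hitting set* is a set of variables that meets every edge.

**Theorem 3.1.** *Let $s\ge2$ be an integer. Consider the $s$-sparse diagonal instances with unit costs in which each $K_i$ is the convex hull of the indicator vectors of the hitting sets of a hypergraph. The hypergraphs grow with $i$, and their edges have size at most $s$. No algorithm has competitive ratio below $s-4\sqrt s$ on this class.*

We first prove the required facts about set families, and then construct the instances.

### 3.1 Covering with a Down-Closed Family

Let $\mathcal I$ be a family of subsets of a finite set $U$ that is closed under taking subsets, with $\emptyset\in\mathcal I$ and $U\notin\mathcal I$. Let $L$ be the length of the longest prefix of a uniformly random ordering of $U$ that belongs to $\mathcal I$.

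We start with sampling with replacement. An interval of a sequence is *valid* if its set of values belongs to $\mathcal I$. *Next Fit* cuts a sequence from left to right into maximal valid intervals. Its analysis through a Markov chain is classical in bin packing [CSHY80]. Here we need a bound that does not rely on item sizes.

**Lemma 3.2.** *Suppose that $\mathcal I$ contains all singletons. Let $X_1,X_2,\dots$ be independent and uniform in $U$, and let $\Lambda$ be the length of their longest valid prefix. Let $N_k$ be the least number of valid intervals into which $X_1,\dots,X_k$ can be cut. Then*

$$\mathbb E N_k\le1+k\,\mathbb E[1/\Lambda].$$

*Proof.* We have $\Lambda\ge1$, and $\Lambda$ has an exponential tail because $U\notin\mathcal I$. The first items of successive Next Fit intervals form a Markov chain on $U$, with transition probabilities $\Pr[X_{\Lambda+1}=e'\mid X_1=e]$. Let $\nu$ be a stationary distribution supported on one recurrent class.

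Put $f=|U|\nu$, so that $\mathbb Ef(X_1)=1$. The mean length of an interval under $\nu$ is $\mu=\mathbb E[f(X_1)\Lambda]$.

Given $X_1$, the index $\Lambda+1$ is a stopping time. Wald's identity gives

$$\mu=\mathbb E\Big[f(X_1)\sum_{i=2}^{\Lambda+1}f(X_i)\Big].$$

Stationarity gives

$$\mathbb E[f(X_1)f(X_{\Lambda+1})]=\sum_e\nu(e)f(e)=\mathbb E[f(X_1)^2].$$

We may therefore replace the last term of the sum by $f(X_1)$. Writing $Y=\sum_{i=1}^{\Lambda}f(X_i)$, we obtain $\mu=\mathbb E[f(X_1)Y]$.

The event $\Lambda=j$ is invariant under permutations of $X_1,\dots,X_j$. It follows that

$$\mu=\mathbb E[Y^2/\Lambda]\qquad\text{and}\qquad1=\mathbb Ef(X_1)=\mathbb E[Y/\Lambda].$$

By the Cauchy–Schwarz inequality, $1/\mu\le\mathbb E[1/\Lambda]$.

Now run Next Fit on $X_0,X_1,X_2,\dots$, where $X_0\sim\nu$ is independent of the other items. By the ergodic theorem, almost surely $(1+o(1))qk/\mu$ intervals meet $X_1,\dots,X_{qk}$ as $q\to\infty$. Divide these items into $q$ blocks of length $k$. Cutting at the block boundaries creates at most $q$ additional intervals and gives a valid cutting of each block. The blocks are independent, so the law of large numbers yields $\mathbb EN_k\le1+k/\mu$. ∎

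We cover all of $U$ by applying Lemma 3.2 repeatedly to small samples, as in Rödl's nibble [Röd85].

**Lemma 3.3.** *Suppose that $\mathcal I$ contains all singletons, and let $w=|U|\,\mathbb E[1/L]$. Then $U$ is a union of at most $w+4\sqrt w+1$ members of $\mathcal I$.*

*Proof.* For $W\subseteq U$ with $W\notin\mathcal I$, define $L_W$ from a random ordering of $W$, and put $\eta(W)=\mathbb E[1/L_W]$. For $W\in\mathcal I$, put $\eta(W)=0$. Let $w(W)=|W|\,\eta(W)$ and $\psi(t)=t+4\sqrt t+1$. Let $\chi(W)$ be the least number of members that cover $W$.

We prove $\chi(W)\le\psi(w(W))$ by induction on $|W|$. This is clear for $W\in\mathcal I$.

Otherwise, write $m=|W|$ and $w=w(W)$. Since $1\le L_W<m$, we have $1<w\le m$. Set

$$k=\lceil m/\sqrt w\rceil,\qquad\varepsilon=k/m,\qquad y=\varepsilon\sqrt w .$$

Then $0<\varepsilon\le1$ and $1\le y\le2$.

Draw $k$ independent uniform items from $W$. In an infinite sequence of such draws, the order of first appearances is a uniform ordering of $W$, and under this coupling $\Lambda\ge L_W$. By Lemma 3.2, the drawn items can be covered by at most $1+\varepsilon w$ members in expectation.

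Let $W'\subsetneq W$ be the set of undrawn items. Given $|W'|=m'$, it is distributed as the first $m'$ items of a random ordering of $W$. For such a prefix, either $W'\in\mathcal I$ or $L_{W'}=L_W$. Hence $\mathbb E[\eta(W')\mid m']\le\eta(W)$, and

$$\mathbb E\,w(W')\le\eta(W)\,m(1-1/m)^k\le we^{-\varepsilon}.$$

The function $\psi$ is increasing and concave, so the induction hypothesis gives

$$\chi(W)\le1+\varepsilon w+\psi(we^{-\varepsilon}).$$

We have $e^{-\varepsilon}\le1-\varepsilon+\varepsilon^2/2$ and $e^{-\varepsilon/2}\le1-3\varepsilon/8$. Therefore

$$\chi(W)\le\psi(w)+1+\frac{y^2}2-\frac{3y}2=\psi(w)+\frac{(y-1)(y-2)}2\le\psi(w).\qquad∎$$

Our construction produces $L+1$ in place of $L$, and its families may omit singletons. Neither difference matters on a large ground set. Let $\gamma_M$ be the minimum of $M\,\mathbb E[1/(L+1)]$ over the nonempty down-closed families on $[M]$ in which no $s$ members, with repetition allowed, cover $[M]$.

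**Lemma 3.4.** *For fixed $s$, we have $\liminf_{M\to\infty}\gamma_M\ge s-4\sqrt s$.*

*Proof.* Consider such a family, with value $\gamma$. We may assume that $\gamma\le s$. For $k\ge1$, let $b_k=\Pr[L<k]$. When $k\le M$, this is the fraction of $k$-sets outside the family. Markov's inequality and a telescoping sum give

$$b_k\le\frac{sk}M,\qquad\gamma=M\sum_{k\ge1}\frac{b_k}{k(k+1)}.\tag{5}$$

We use the following theorem of Bollobás and Thomason [BT87]: if a down-closed family on $[M]$ contains a fraction $P_k$ of the $k$-sets, then $P_k^{1/k}$ is nonincreasing for $1\le k\le M$.

For $j\le k\le M/(2s)$, we have $b_k\le1/2$, and hence

$$\frac{2b_k}k\ge\frac{-\ln(1-b_k)}k\ge\frac{-\ln(1-b_j)}j\ge\frac{b_j}j .$$

Substituting into (5), every $j\le\sqrt M$ satisfies

$$s\ge\frac{Mb_j}{2j}\sum_{\sqrt M\le k\le M/(2s)}\frac1{k+1}.$$

Thus $Mb_j/j=O(1/\log M)$ for these $j$, with a constant depending only on $s$. Since $Mb_1$ is an integer, it is zero for large $M$. The family then contains all singletons.

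Put $w=M\,\mathbb E[1/L]$. Telescoping again, and splitting the sum at $\sqrt M$, we obtain

$$w-\gamma=\sum_{k\ge2}\frac{Mb_k}k\cdot\frac2{k^2-1}=O\Big(\frac1{\log M}\Big)+O\Big(\frac1{\sqrt M}\Big).$$

Lemma 3.3 gives $s+1\le w+4\sqrt w+1$, which implies $w\ge s-4\sqrt s$. ∎

### 3.2 The Construction

Fix integers $M\ge2$, $D\ge1$, and $H\ge2D$.

**The walk.** A *letter* is an ordered pair $\sigma=(a,b)$ of distinct elements of $[M]$. For $S\subseteq[M]$, let

$$S^\sigma=\begin{cases}S\cup\{b\}&\text{if }a\in S,\\ S\setminus\{b\}&\text{if }a\notin S.\end{cases}$$

This is one step of the Moran process [Mor58]. We need two properties.

- **(P1)** If some sets cover $[M]$, then so do their images under a common letter. Indeed, a set containing $a$ receives $b$, and no element other than $b$ moves.
- **(P2)** Let $|S|=j$. Suppose that $S$ is fixed and $\sigma$ is uniform, or that $\sigma$ is fixed and $S$ is a uniform $j$-set. In both cases, $|S^\sigma|$ equals each of $j-1$ and $j+1$ with probability $\frac{j(M-j)}{M(M-1)}$, and equals $j$ otherwise.

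The Markov chain in (P2) is a lazy fair walk that is absorbed at $0$ or $M$. Started at $1$, it reaches level $j\ge1$ with probability $1/j$. Its maximum therefore has the distribution

$$p_j=\frac1{j(j+1)}\quad(1\le j<M),\qquad p_M=\frac1M .$$

Let $\delta_D$ be the probability that this walk is not absorbed within $D$ steps. For fixed $M$, we have $\delta_D\to0$ as $D\to\infty$.

**Plans.** Consider the tree of all strings of at most $H$ letters. A *plan* at a node $\xi$ assigns a set $P(\zeta)\subseteq[M]$ to every node $\zeta$ in the subtree of $\xi$, subject to

$$|P(\zeta\sigma)|=|P(\zeta)^\sigma|.$$

Its *size* is $|P(\xi)|$. A *random plan of size $j$* is generated from the top down, choosing each set uniformly among the sets of the required size.

**Variables.** There is a unit-cost variable $v=(t_0,\pi)$ for each start time $t_0\in\{0,\dots,H-D\}$ and each assignment $\pi$ of a permutation $\pi_\xi$ of $[M]$ to every node. For nodes $\xi$ of depth at least $t_0$, define $S_v(\xi)=\pi_\xi([j])$. Here $j=1$ at depth $t_0$, and $j=|S_v(\zeta)^\sigma|$ at a deeper node $\xi=\zeta\sigma$.

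At every node of depth at least $t_0$, the restriction of $S_v$ to the subtree is a plan. We call it the plan of $v$ at that node. For a leaf $\omega$, the *hidden solution* is

$$O(\omega)=\{v:S_v(\omega)\ne\emptyset\}.$$

**Constraints.** The hypergraph $\mathcal H_\xi$ consists of all sets of at most $s$ variables that meet $O(\omega)$ for every leaf $\omega$ in the subtree of $\xi$. It grows as $\xi$ moves down the tree. Let $K_\xi$ be the convex hull of the indicator vectors of its hitting sets. The adversary picks a uniform leaf $\omega$ and presents the regions $K_\xi$ along the path from the root to $\omega$.

Each $K_\xi$ is closed upward within the box, so it is the intersection of the box with the polyhedron $K_\xi+\mathbb R^n_{\ge0}$. This polyhedron is described by finitely many nonnegative rows. At node $\xi$, we release those rows, together with $\sum_{v\in e}x_v\ge1$ for each $e\in\mathcal H_\xi$.

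If $\mathbf 1_T\notin K_\xi$, then $T$ misses some edge $e$. The row of $e$ gives the value $|e|\le s$ in (1). The instances therefore belong to the class in Theorem 3.1.

*Proof of Theorem 3.1.* Fix a deterministic algorithm, and let $x^\xi\in K_\xi$ be its output at node $\xi$. Choose a random hitting set $Q_\xi$ of $\mathcal H_\xi$ with marginals $x^\xi$. No relation between the sets at different nodes is assumed.

For a plan $P$ at $\xi$, let $q(\xi,P)$ be the probability that $Q_\xi$ contains all variables whose plan at $\xi$ is $P$. Each of these variables satisfies $x^\xi_v\ge q(\xi,P)$. Let $\varphi_t(j)$ be the expectation of $q(\xi,P)$ for a uniform node $\xi$ of depth $t$ and a random plan $P$ of size $j$.

Choose a uniform variable $v=(t_0,\pi)$ and an independent uniform leaf $\omega$. Let $\omega_t$ be the prefix of $\omega$ of length $t$, and put $J_k=|S_v(\omega_{t_0+k})|$ for $0\le k\le D$. By (P2), the sequence $J$ is the walk started at $1$, and it is independent of $t_0$. We prove two claims.

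- (i) For every $t$, we have $\sum_{j=1}^Mp_j\varphi_t(j)\ge\gamma_M/M$.
- (ii) For every $k\le D$, we have $\mathbb E[x^\omega_v\mid t_0,J_0,\dots,J_D]\ge\varphi_{t_0+k}(J_k)$.

**Proof of (i).** Fix a node $\xi$ of depth $t$. Independently of $Q_\xi$, choose independent uniform permutations $\rho_\zeta$ of $[M]$ at the nodes of its subtree. For every $S\subseteq[M]$, define a plan by

$$P_S(\xi)=\rho_\xi(S),\qquad P_S(\zeta\sigma)=\rho_{\zeta\sigma}\big(P_S(\zeta)^\sigma\big).$$

Each $P_S$ is distributed as a random plan of size $|S|$. Call $S$ *missed* if some variable with plan $P_S$ at $\xi$ lies outside $Q_\xi$.

Suppose that at most $s$ missed sets cover $[M]$, and choose one such variable for each of them. By (P1), their plans cover $[M]$ at every leaf in the subtree of $\xi$. In particular, at each such leaf, one of the chosen variables belongs to the hidden solution. These variables form an edge of $\mathcal H_\xi$ disjoint from $Q_\xi$, which is impossible.

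Let $\mathcal I$ consist of $\emptyset$ and all subsets of missed sets. We have shown that no $s$ members of $\mathcal I$ cover $[M]$. The fraction of $j$-sets that are not missed is at least $\Pr[L<j]$, where $L$ is defined from $\mathcal I$. Moreover,

$$\sum_{j=1}^Mp_j\Pr[L<j]=\mathbb E\Big[\frac1{L+1}\Big]\ge\frac{\gamma_M}M .$$

Averaged over $\xi$, $Q_\xi$, and the permutations, the fraction of $j$-sets that are not missed is exactly $\varphi_t(j)$. This proves (i).

**Proof of (ii).** Condition on $t_0$. Let $\xi=\omega_{t_0+k}$, and let $P$ be the plan of $v$ at $\xi$. We expose the randomness in three steps.

1. Given $\xi$, the values $J_0,\dots,J_k$ depend only on the permutations at proper ancestors of $\xi$. By (P2), their distribution does not depend on $\xi$.
2. Given $\xi$ and these values, the permutations in the subtree of $\xi$ are still independent and uniform. Thus $P$ is a random plan of size $J_k$.
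3. Given $\xi$ and $v$, the remaining letters of $\omega$ are independent and uniform. By (P2), the distribution of $J_{k+1},\dots,J_D$ depends only on $J_k$.

Consequently, given $J_0,\dots,J_D$, the node $\xi$ is uniform and $P$ is a random plan of size $J_k$. Claim (ii) follows from $x^\omega_v\ge x_v^\xi\ge q(\xi,P)$.

**Bounding the ratio.** Let $k^*$ be the first index at which $J_0,\dots,J_D$ attains its maximum. This index is a function of $J$, so (ii) gives

$$\mathbb E\,x_v^\omega\ge\mathbb E\,\varphi_{t_0+k^*}(J_{k^*}).$$

Given $J$, the time $t_0+k^*$ is uniform on $H-D+1$ consecutive integers, which include $D,\dots,H-D$. The distribution of $J_{k^*}$ is within total variation distance $\delta_D$ of $(p_j)$. Since $0\le\varphi_t\le1$, claim (i) yields

$$\frac{\mathbb E[\mathbf 1^Tx^\omega]}n\ge\frac{H-2D+1}{H-D+1}\Big(\frac{\gamma_M}M-\delta_D\Big).$$

On the other hand, $O(\omega)$ is a hitting set of $\mathcal H_\omega$, and the walk stays at $0$ once it arrives there. Therefore

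$$\frac{\mathbb E[\mathsf{OPT}]}n\le\Pr[J_D>0]\le\frac1M+\delta_D .$$

The competitive ratio is at least the quotient of these two bounds. Letting $H\to\infty$ and then $D\to\infty$ shows that it is at least $\gamma_M$. Letting $M\to\infty$ and applying Lemma 3.4 completes the proof. ∎

## 4 Conclusion

For online covering SDPs with box constraints, the sparsity parameter of Definition 1.1 supports competitive ratio $s$ and, when $n$ is unrestricted, nothing smaller. Theorem 2.4 gives the exact trade-off with advice. Integrality of the feasible regions improves the ratio by at most $4\sqrt s$.

Two questions remain. First, is the ratio on integral instances exactly $s$? Our construction would prove this if Lemma 3.3 held with $\lfloor w\rfloor+1$ members. We have not been able to prove or refute that statement.

Second, our integral instances are very large. By Theorem 2.3, a ratio of $\Omega(s)$ requires $2^{\Omega(s)}$ variables. Do $2^{O(s)}$ variables suffice on integral instances?
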